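\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\nim}{\textnormal{\textsf{NIME}}}
\newcommand{\prim}{\textnormal{\textsf{PRIME}}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\mM}{\mathcal M}
\newcommand{\mP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bx}{\boldsymbol x}

\title{Paying with Traffic: The Welfare--Intervention Frontier of Neutral Mediators for Small Providers with Private Constraints}
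\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system can influence strategic content providers by sending users to content other than their best match. Ben-Porat, Goren, Rosenberg and Tennenholtz asked how much equilibrium welfare such a mediator can obtain while intervening little. We study this question for arbitrary metric spaces and user distributions, when the mediator does not know which contents each provider is able to create. We assume that these private constraints are independent and that every provider is small relative to the market. For every $\eps$, we determine the exact fraction $\Phi(\eps)$ of the optimal user welfare that can be guaranteed in all equilibria by a neutral mediator that never sacrifices more than an $\eps$ fraction of the welfare on offer. It is about $4\eps$ for small $\eps$, and it stops growing at $\eps=\Omega^2\approx0.322$, where it equals $1-\Omega\approx0.433$; here $\Omega=e^{-\Omega}$. Our mediator makes no payments, and its guarantee covers coarse correlated equilibria. The matching impossibility uses pure Bayes--Nash equilibria, and for $\eps\le1/5$ it holds for pure Nash equilibria with deterministic constraints. As $\eps\to0$, non-neutral mediators cannot improve on the leading term $4\eps$.
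\end{abstract}

\section{Introduction}

Content providers compete for visits, while users care about the quality of the match. The two objectives can be far apart, since a visit counts the same whether the visitor is delighted or nearly indifferent.

Consider a platform with $n$ writers. Each can write either general news or a post on her own specialty. Of the readers, $99\%$ get satisfaction $10^{-4}$ from general news and nothing from specialty posts. The others form $n$ equal groups, and each group gets satisfaction $1/2$ from one writer's specialty and nothing from other posts. If every reader is shown his best match, it is an equilibrium for everyone to write general news. Readers would be fifty times better off in total if everyone specialized.

A platform that knew the specialties could order the writers to cover them, and withhold traffic from any writer who refused. But a platform observes what a writer publishes, and not what she could have published. It cannot tell a writer who refuses from one who is unable. It must instead reward valuable content, and in the absence of money the reward consists of visits by users who would rather be elsewhere.

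\subsection{The connection to facility location games}

Ben-Porat, Goren, Rosenberg and Tennenholtz \cite{BGRT} model a recommendation system as a \emph{mediator} in a facility location game \cite{Hotelling}. They define its \emph{intervention cost} as the largest harm it does to users at any strategy profile, compared with sending each user to his nearest facility. Their program is to find mediators with high equilibrium welfare and low intervention cost. For $n\ge3$ players and uniform users on a segment, they implement the social optimum as the unique pure equilibrium at intervention cost $O(1/n)$.

In that result every provider can choose every location. Yet their reason for measuring intervention cost is that the mediator may be mistaken about the providers, and constraints on the strategy space are the first example they give. A low intervention cost ensures that the mediator does little harm in this event. It does not ensure that the providers create good content.

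\subsection{Our agenda: Mediator design under private constraints}

We ask for a single mediator whose equilibria are good \emph{whatever} the constraints are. The benchmark is a planner who knows the constraints, dictates the contents, and matches users optimally. We measure both quantities as fractions of user welfare: the mediator may give up an $\eps$ fraction of the welfare available at each profile, and seeks the largest possible fraction of the benchmark in its worst equilibrium. Our goal is the whole curve relating the two.

It is not evident that any positive fraction is attainable, even with unlimited intervention. In a model with provider-specific strategy sets, Ben-Porat and Tennenholtz \cite{BT} found the user price of anarchy to be unbounded for the best-match, proportional and Shapley mediators.

\subsection{Our results}

Let $\Omega\approx0.567$ solve $\Omega=e^{-\Omega}$. For $\eps\in(0,1]$ define
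\begin{equation}\label{eq:frontier}
\Phi(\eps)=1-\frac{\mu^2+e^{-\mu}}{1+\mu},
\qquad\text{where }\mu\in(0,\Omega]\text{ solves}\quad
\frac{\mu^2}{1+\mu-e^{-\mu}}=\min\{\eps,\Omega^2\}.
\end{equation}
The last fraction equals $\mu/(1+\frac{1-e^{-\mu}}{\mu})$, which increases from $0$ to $\Omega^2$ on $(0,\Omega]$, so $\mu$ is well defined.

Our main result is that $\Phi$ is the exact frontier for neutral mediators, when constraints are independent and providers are small. Section~\ref{sec:model} defines these terms. Section~\ref{sec:prime} introduces the Priced Intervention Mediator, \prim{}, which comes arbitrarily close to $\Phi(\eps)$ in every metric space, for every user distribution and in every coarse correlated equilibrium (Theorem~\ref{thm:upper}). It then shows that no neutral mediator guarantees more (Theorem~\ref{thm:lower}). Table~\ref{tab} lists some values. In particular, with no limit on intervention the optimal price of anarchy in this setting is $1/(1-\Omega)\approx2.31$.

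\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Relative intervention cost $\eps$ & $\to0$ & $0.01$ & $0.05$ & $0.1$ & $0.2$ & $\ge\Omega^2\approx0.322$\\
Welfare guarantee $\Phi(\eps)$ & $\sim4\eps$ & $0.038$ & $0.165$ & $0.276$ & $0.395$ & $1-\Omega\approx0.433$\\
\bottomrule
\end{tabular}
\caption{The frontier for neutral mediators and small providers.}\label{tab}
\end{table}

Section~\ref{sec:ext} examines three of the assumptions. First, for $\eps\le1/5$ the frontier is unchanged if constraints are deterministic and only pure Nash equilibria count. Second, non-neutral mediators cannot guarantee more than $(4+o(1))\eps$ as $\eps\to0$. The same construction shows, in the additive units of \cite{BGRT}, that vanishing intervention cost is incompatible with near-optimal equilibria under private constraints. Third, for deterministic constraints and providers of any size, a simple mediator guarantees an $\eps-5\eps^2$ fraction of the optimum that remains when one provider is removed. Proofs appear in the appendix.

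\subsection{Related work}

The closest works are \cite{BGRT} and \cite{BT}, discussed above. Yao et al.\ \cite{YaoTopK} bound the price of anarchy of top-$K$ recommendation by $2$ when providers are rewarded for engagement, and show that it can be arbitrarily large when they maximize exposure. Later work designs the providers' rewards directly \cite{YaoRewards}. In our setting providers maximize exposure, and the recommendation is the only instrument. Exposure has also been studied as an incentive for costly quality \cite{GM,Hu}. Our providers have no production costs, and the obstacle is that their abilities are unknown.

User welfare here is a weighted coverage function. When a designer can choose the players' payoffs freely, the rule of Gairing \cite{Gairing} guarantees a $1-1/e$ fraction of the optimal coverage. Closely related weights drive the local search of Filmus and Ward \cite{FW}. We borrow these weights, in a one-parameter form, in the proof of Lemma~\ref{lem:score}. The new difficulty is that rewards are taken out of the welfare they are meant to raise, and that their supply changes with the profile. The division of a limited reward among small participants also appears in budget-feasible mechanism design \cite{Singer,AGN}, where the budget is given in advance.

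Our equilibrium analysis is a smoothness argument \cite{Rough}, and Claim~\ref{cl:smooth} is its standard extension to independent private types \cite{RoughBayes,Syr,HST}.

\section{Mathematical Formulation}\label{sec:model}

The game has the following components.
\begin{enumerate}
\item A \emph{market} consists of a compact metric space $(X,d)$ of diameter at most $1$, a probability distribution $g$ of users on $X$, and players $[n]$. User $t$ gets satisfaction $u(t,x)=1-d(t,x)$ from content $x$.
\item A \emph{mediator} is a measurable map $\mM:X^n\times X\to\Delta([n])$. It sends user $t$ to player $i$ with probability $\mM(\bs,t)_i$ when the profile of contents is $\bs$. It may depend on the market.
\item The payoff of player $i$ is her traffic, $\pi_i(\bs)=\int\mM(\bs,t)_i\,dg(t)$. Thus $\sum_i\pi_i(\bs)=1$.
\item The \emph{constraints} are independent random nonempty compact sets $S_1,\dots,S_n\subseteq X$, each with finitely many possible values. Player $i$ observes $S_i$, and her strategy selects a content from each possible value of $S_i$. The mediator knows neither the sets nor their distributions.
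\end{enumerate}
Deterministic sets are a special case, and the model of \cite{BGRT} has $S_i=X=[0,1]$. A profile is \emph{feasible} if each $s_i$ lies in some possible value of $S_i$. As in \cite{BGRT}, a mediator is \emph{neutral} if $\pi_i(\bs)=\pi_j(\bs')$ whenever $\bs'$ is obtained from $\bs$ by exchanging $s_i$ and $s_j$.

\paragraph{Equilibrium.}
An \emph{equilibrium} is a distribution over strategy profiles, independent of the constraints, under which no player can raise her expected payoff by committing to a strategy of her own. This is the coarse correlated notion. It includes Bayes--Nash equilibria and the limits of no-regret learning, and it exists whenever the sets are finite. With deterministic constraints it includes all pure Nash equilibria (PNE).

\subsection{Social welfare}

The welfare of the users is one minus the social cost of \cite{BGRT}:
\[
\SW(\mM,\bs)=\int\sum_i\mM(\bs,t)_i\,u(t,s_i)\,dg(t).
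\]
Let $u_k(t,\bs)$ be the $k$-th largest of the numbers $u(t,s_i)$, or $0$ if there are fewer than $k$. The No Intervention Mediator \nim{} sends each user to a best match, breaking ties uniformly. Its welfare is $W(\bs)=\int u_1(t,\bs)\,dg(t)$. The benchmark is
\[
\OPT=\E\max_{\bs\in S_1\times\dots\times S_n}W(\bs),
\]
which we assume is positive. Fix a maximizer for each realization of the constraints, and let $\bs^*$ be the maximizer for an independent copy of them. For a profile $\bs$ put
\[
D(\bs)=\E_{\bs^*}\sum_i\pi_i(s_i^*,\bs_{-i}).
\]

\begin{claim}\label{cl:smooth}
Under any mediator, every equilibrium satisfies $\E D(\bs)\le1$.
\end{claim}

\subsection{Intervention cost}

\begin{definition}[Relative intervention cost]
A mediator has relative intervention cost at most $\eps$ if $\SW(\mM,\bs)\ge(1-\eps)W(\bs)$ for every $\bs\in X^n$.
\end{definition}

The \emph{additive} intervention cost of \cite{BGRT} is $\sup_{\bs}\{W(\bs)-\SW(\mM,\bs)\}$. Since $W\le1$, relative cost at most $\eps$ implies additive cost at most $\eps$. The value $\eps=1$ imposes no restriction.

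\subsection{Small providers}

Let $N_{\bs}(t,\theta)=|\{j:u(t,s_j)>\theta\}|$ for $\theta\ge0$. Player $i$'s share of $W(\bs)$ is
\[
\Sh_i(\bs)=\int\!\!\int_0^{u(t,s_i)}\frac{d\theta}{N_{\bs}(t,\theta)}\,dg(t),
\]
which is her Shapley value (see \cite{BT}). It lies between $W(\bs)-W(\bs_{-i})$ and $\int u(t,s_i)\,dg(t)$.

\begin{definition}[Small providers]
The constraints are $\gamma$-small if $\Sh_i(\bs)\le\gamma\,\OPT$ for every player $i$ and every feasible profile $\bs$.
\end{definition}

For example, this holds if no feasible content on its own yields more than $\gamma\,\OPT$. It also allows a valuable content that many providers always supply.

\section{Priced Intervention Mediator (PRIME)}\label{sec:prime}

The users who are cheapest to redirect are those whose best match is poor. \prim{} withdraws some of them from their best match and uses their visits as a prize. The prize is divided according to how far each player lifts users above a reserve level and above her competitors.

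We may assume $\eps\le\Omega^2$, since for larger $\eps$ we use the mediator designed for $\Omega^2$. Write $\Phi=\Phi(\eps)$, take $\mu$ from \eqref{eq:frontier}, and set
\[
\beta=\frac{\Phi\mu}{(1+\mu)(e^\mu-1)}\in(0,1),\qquad
\tau_0=\frac{\beta\eps}{e},\qquad
K=\left\lceil\frac{2+1/\tau_0}{\eta}\right\rceil,
\]
where $\eta\in(0,\beta/3]$ is an accuracy parameter.

Fix a profile $\bs$ with $W=W(\bs)>0$. The \emph{bottom $y$ users} are the mass $y$ of users with the smallest $u_1(t,\bs)$; users tied at the boundary are included with a common probability. Let $L(y)$ be the fraction of $W$ they account for. Then $L$ is continuous and $L(y)\le y$.

A \emph{plan} is a triple $p=(y,k,r)$ with $y\in\{0,\frac1K,\dots,1\}$, $k\in[K]$ and $r\in\{0,\frac1K,\dots,K\}$. Let $\mP$ be the set of plans. Under $p$, the \emph{score} of player $i$ is
\[
q_{p,i}=\frac1W\int\big(u(t,s_i)-\max\{rW,u_k(t,\bs_{-i})\}\big)_+\,dg(t),
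\qquad\text{and}\qquad Q_p=\frac1K+\sum_iq_{p,i}.
\]
The plan withdraws each of the bottom $y$ users with probability $\eps/\max\{\eps,L(y)\}$, and sends a withdrawn user to player $i$ with probability $q_{p,i}/Q_p$.

\begin{example}
Suppose three players offer a user satisfactions $0.9$, $0.6$ and $0.2$, and the reserve is $rW=0.3$. For $k=1$ this user contributes $0.3$, $0$ and $0$ to the three integrands. For $k=2$ he contributes $0.6$, $0.3$ and $0$. Raising $k$ or lowering $r$ lets a newcomer score more easily, but it also raises the incumbents' scores, so each unit of score earns less traffic.
\end{example}

We associate four numbers with each plan:
\[
m_p=\frac{\eps y}{\max\{\eps,L(y)\}},\qquad
v_p=1-\min\{\eps,L(y)\},\qquad
\lambda_p=\frac{m_p}{Q_p},
\]
\[
H_p=\frac1W\int\max\{rW,u_k(t,\bs)\}\,dg(t).
\]
These are the mass withdrawn, the fraction of $W$ enjoyed by users who are not withdrawn, the traffic paid per unit of score, and the average hurdle a newcomer must clear. A distribution $\bx$ over plans is evaluated by the concave function
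\begin{align}
J(\bx)&=\inf_{\rho>0}\ \sum_px_p\Big(\frac{v_p}{\rho}+\beta\lambda_p(\rho-H_p)\Big)\label{eq:J}\\
&=2\sqrt{\beta\Big(\sum_px_pv_p\Big)\Big(\sum_px_p\lambda_p\Big)}-\beta\sum_px_p\lambda_pH_p.\nonumber
\end{align}
Here $\rho$ stands for the unknown ratio $\OPT/W$. The first term in \eqref{eq:J} measures the welfare delivered now, and the second measures the players' incentive to move to the optimal contents. Algorithm~\ref{alg} balances the two.

\begin{algorithm}[h]
\caption{Priced Intervention Mediator}\label{alg}
\DontPrintSemicolon
\KwIn{A profile $\bs$ and a user $t$}
\KwOut{A player}
\lIf{$W(\bs)=0$}{\KwRet $\nim(\bs,t)$}
$\bx(\bs)\gets$ the unique maximizer of $J(\bx)-\eta\|\bx\|_2^2$ over $\Delta(\mP)$\;
draw a plan $p=(y,k,r)$ from $\bx(\bs)$\;
\lIf{$t$ is among the bottom $y$ users}{withdraw $t$ w.p.\ $\eps/\max\{\eps,L(y)\}$}
\lIf{$t$ is withdrawn}{\KwRet player $i$ w.p.\ $q_{p,i}/Q_p$, for each $i\in[n]$}
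in all remaining cases \KwRet $\nim(\bs,t)$\;
\end{algorithm}

\prim{} treats the players symmetrically, so it is neutral. Every plan has $v_p\ge1-\eps$, so its relative intervention cost is at most $\eps$. The size of the concave program depends only on $\eps$ and $\eta$.

\subsection{Welfare in equilibrium}

Let $C(y)=(1-L(y))/(1-y)\ge1$ be the average satisfaction of the top $1-y$ users, in units of $W$. We first show that this number controls the hurdle and the total score together.

\begin{lemma}\label{lem:score}
Let $\tau\ge\tau_0$. There are values of $k$ and $r$ such that every plan $p$ using them has $H_p+Q_p/\tau\le C(e^{-\tau})+\eta$.
\end{lemma}

This explains the constant $\Omega$. Suppose that intervention is unlimited, ignore small errors, and withdraw the bottom $\Omega$ users. Taking $\tau=\Omega=e^{-\tau}$ in the lemma gives $\lambda_p(\rho-H_p)>1$ whenever $\rho>C(\Omega)$. Claim~\ref{cl:smooth} then suggests $\OPT\le C(\Omega)W$, while the users who were not withdrawn receive $(1-\Omega)C(\Omega)W$.

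To handle limited intervention and random profiles, we need a bound for all $\rho$ at once.

\begin{lemma}\label{lem:J}
At every profile with $W(\bs)>0$, we have $J(\bx(\bs))\ge\Phi+\beta-3\eta$.
\end{lemma}

Next, a small provider has little effect on the prices $\Lambda_p(\bs)=x_p(\bs)\lambda_p(\bs)$.

\begin{lemma}\label{lem:stable}
For all $\delta,\xi>0$ there is $\gamma>0$, depending only on $\eps,\eta,\delta,\xi$, with the following property. Suppose the constraints are $\gamma$-small, the feasible profiles $\bs,\bs'$ differ in one coordinate, and $W(\bs)\ge\delta\,\OPT$. Then $W(\bs')>0$ and $|\Lambda_p(\bs')-\Lambda_p(\bs)|\le\xi$ for every plan $p$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1]$ and $\eta\in(0,\beta/3]$ there is $\gamma>0$ such that, in every market and for all $\gamma$-small constraints, every equilibrium under \prim{} satisfies
\[
\E\,\SW(\prim,\bs)\ge(\Phi(\eps)-5\eta)\,\OPT.
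\]
\end{theorem}

The proof never uses the triangle inequality. It applies to arbitrary satisfaction functions with values in $[0,1]$ and finite strategy sets, as in \cite{BT}.

\subsection{Optimality}

A mediator could use nonlinear scores, react to the identities of the contents, or behave discontinuously. None of this helps.

\begin{theorem}\label{thm:lower}
For all $\eps\in(0,1]$ and $\eta,\gamma>0$ there is a finite market with the following property. For every neutral mediator $\mM$ with relative intervention cost at most $\eps$, there are $\gamma$-small constraints and a pure Bayes--Nash equilibrium with
\[
\E\,\SW(\mM,\bs)\le(\Phi(\eps)+\eta)\,\OPT.
\]
\end{theorem}

The market has one mainstream content with a large, lukewarm audience, and very many niche contents. Traffic that rewards niche contents must come almost entirely from the mainstream audience, which limits the average reward. Concentration of measure then shows that the poorly rewarded niche contents suffice to serve almost all niche users. We give exactly these contents to the players as options that they choose not to use.

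\section{Extensions}\label{sec:ext}

\subsection{Deterministic constraints}

The players in Theorem~\ref{thm:lower} are uncertain about one another's constraints. When intervention is low, this uncertainty is not needed.

\begin{theorem}\label{thm:pne}
For $\eps\le1/5$, Theorem~\ref{thm:lower} holds with deterministic sets $S_i$ of size at most two and with a PNE.
\end{theorem}

\subsection{Non-neutral mediators}

Discriminating among players does not change the slope of the frontier at the origin.

\begin{proposition}\label{prop:nonneutral}
Let $\gamma>0$, and let $\eps>0$ be smaller than a suitable absolute constant.
\begin{enumerate}
\item In some finite market, every mediator with relative intervention cost at most $\eps$ admits $\gamma$-small constraints and an equilibrium with $\E\,\SW\le(4+O(\eps^{1/3}))\,\eps\,\OPT$.
\item In some finite market, every mediator with additive intervention cost at most $\eps$ admits $\gamma$-small constraints and an equilibrium with $\E\,\SW\le\sqrt\eps$, although $\OPT\ge1/20$.
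\end{enumerate}
\end{proposition}

In the second part the social cost exceeds the optimum by a constant, however small the providers are. Thus the combination obtained in \cite{BGRT}, optimal equilibria at vanishing intervention cost, is impossible in general markets with private constraints.

\subsection{Large providers}

For providers of any size, a guarantee of order $\eps$ survives against a benchmark that omits one of them. Let $\Delta_i=W(\bs)-W(\bs_{-i})$. Send every user to player $i$ with probability $\eps\Delta_i/(W(\bs_{-i})+\eps\Delta_i)$, read as $0$ if $\Delta_i=0$, and follow \nim{} with the remaining probability. Let $\OPT_{-j}$ be the optimum without player $j$.

\begin{proposition}\label{prop:large}
For $\eps<1/5$ this is a neutral mediator with relative intervention cost at most $\eps$. For all deterministic constraints, every equilibrium has $\E\,\SW\ge(\eps-5\eps^2)\min_j\OPT_{-j}$.
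\end{proposition}

\section{Discussion}

Under private constraints, intervention has a definite rate of return. At first, each percent of welfare that a neutral mediator may give up adds about four percent of the optimum to its guarantee for small providers. The return then declines, and is zero beyond $\Omega^2$. The limit $1-\Omega\approx0.433$ is well below the $1-1/e\approx0.632$ available when payoffs can be set freely.

Several questions remain. We have not determined the full frontier for non-neutral mediators, or for deterministic constraints when $\eps>1/5$. Our $\gamma$ comes from a compactness argument, and we do not claim that \prim{} always induces a PNE. Finally, the impossibility results use metric spaces of high dimension, so a fixed domain such as the segment may allow better guarantees.

\appendix

\section{Omitted proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Claim~\ref{cl:smooth}]
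Let player $i$ draw a fresh copy $S'_{-i}$ of the other players' constraints, and play her coordinate of the maximizer for $(S_i,S'_{-i})$. This content lies in $S_i$, has the law of $s_i^*$, and is independent of $\bs_{-i}$. The deviation is a mixture of strategies, so it is not beneficial. Hence $\E\pi_i(s_i^*,\bs_{-i})\le\E\pi_i(\bs)$. Summing over $i$ proves the claim.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:prime}}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $y=e^{-\tau}$ and $z(t)=u_1(t,\bs)/W$, and let $r^*$ be a $y$-quantile of $z$. Then $\int(z-r^*)_+\,dg=1-L(y)-(1-y)r^*$. This gives the usual formula for a tail average \cite{RU},
\begin{equation}\label{eq:tail}
r^*+\frac1{1-y}\int(z-r^*)_+\,dg=C(y).
\end{equation}
In particular $r^*\le1/(1-y)\le1+1/\tau\le K$. Let $r$ be $r^*$ rounded up to a multiple of $1/K$.

For $j\ge1$, let $A_j$ be $1/W$ times the measure of $\{(t,\theta):\theta\ge rW,\ N_{\bs}(t,\theta)=j\}$, under the product of $g$ and Lebesgue measure. Then $\sum_jA_j=\int(z-r)_+\,dg\le1$. A pair $(t,\theta)$ with $\theta\ge rW$ counts toward the score of $i$ exactly when $u(t,s_i)>\theta$ and $N_{\bs}(t,\theta)\le k$. So a plan with parameters $k,r$ has
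\begin{equation}\label{eq:layers}
H_p=r+\sum_{j\ge k}A_j,\qquad Q_p=\frac1K+\sum_{j\le k}jA_j.
\end{equation}

We average over $k$ with weights of the kind used in \cite{Gairing,FW}. Let
\[
f(j)=\int_0^1(1-a)^{j-1}\frac{\tau e^{\tau a}}{e^\tau-1}\,da.
\]
Then $f(1)=1$ and $f$ decreases. Also $f(j)\le1/j$, because the density is increasing and $(1-a)^{j-1}$ is nonincreasing. Integration by parts gives $jf(j)=\tau/(e^\tau-1)+\tau f(j+1)$, that is,
\[
1-f(j+1)+\frac{jf(j)}\tau=\frac1{1-y}.
\]
Give weight $f(k)-f(k+1)$ to each $k<K$, and weight $f(K)$ to $k=K$. Consider the coefficient of $A_j$ in the weighted average of $H_p+Q_p/\tau$. For $j<K$ it equals $1-f(j+1)+jf(j)/\tau=1/(1-y)$. For $j\ge K$ it is at most $1+jf(j)/\tau\le1/(1-y)+1/K$. By \eqref{eq:tail}, the average is at most
\[
r+\Big(\frac1{1-y}+\frac1K\Big)\sum_jA_j+\frac1{K\tau}\le C(y)+\frac{2+1/\tau}{K}\le C(y)+\eta.
\]
Some $k$ does at least as well as the average.
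\end{proof}

The proof of Lemma~\ref{lem:J} uses the following inequality.

\begin{claim}\label{cl:scalar}
Let $\psi(\tau)=\sqrt{(1-\eps)(1-e^{-\tau})}+\sqrt{\beta\eps e^{-\tau}/\tau}$. Then $\psi(\tau)^2\ge\Phi+\beta$ for all $\tau>0$. Moreover, $\Phi+\beta\le1$.
\end{claim}

\begin{proof}
Put $R=1-e^{-\mu}/(1+\mu)$. By \eqref{eq:frontier}, $\eps R=\mu^2/(1+\mu)$ and $\Phi=(1-\eps)R$. With
\[
\kappa(\tau)=\frac{\tau^3}{(e^\tau-1)(1+\tau)^2},
\]
it follows that $\beta\eps=(1-\eps)\kappa(\mu)$. Differentiating,
\[
\frac{2\psi'(\tau)}{\sqrt{1-\eps}}=\frac{e^{-\tau/2}(1+\tau)}{\tau^{3/2}}\Big(\sqrt{\kappa(\tau)}-\sqrt{\kappa(\mu)}\Big).
\]
The function $\tau\kappa'(\tau)/\kappa(\tau)=3-\frac{\tau}{1-e^{-\tau}}-\frac{2\tau}{1+\tau}$ is decreasing, and is positive at $\tau=1$. So $\kappa$ increases up to a point beyond $1>\mu$, and then decreases to $0$. Consequently $\psi$ decreases on $(0,\mu)$, then increases, and finally decreases to $\sqrt{1-\eps}$. Its infimum is $\min\{\psi(\mu),\sqrt{1-\eps}\}$. Substitution gives
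\[
\psi(\mu)^2=\frac{(1-\eps)R^2}{1-e^{-\mu}}=\Phi\Big(1+\frac{\mu}{(1+\mu)(e^\mu-1)}\Big)=\Phi+\beta.
\]
It remains to show that this is at most $1-\eps$, or $R^2\le1-e^{-\mu}$. Expanding $R^2$, this is equivalent to $e^{-\mu}\le1-\mu^2$. The latter holds because $e^{-\mu}\le1-\mu+\mu^2/2$ and $\mu\le\Omega<2/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Since $\|\bx\|_2^2\le1$, it suffices to show $\max J\ge\Phi+\beta-2\eta$. The sum in \eqref{eq:J} is continuous, linear in $\bx$ on a compact simplex, and convex in $\rho$. By the minimax theorem \cite{Sion}, the maximum over $\bx$ and the infimum over $\rho$ can be exchanged. We therefore fix $\rho>0$ and look for a plan whose \emph{value} $v_p/\rho+\beta\lambda_p(\rho-H_p)$ is at least $\Phi+\beta-2\eta$.

If $\rho\le1+\eta$, a plan with $y=0$ has value $1/\rho\ge1-\eta$, which suffices by Claim~\ref{cl:scalar}.

Otherwise, let $y$ be the largest number in $[0,e^{-\tau_0}]$ with $C(y)\le\rho-\eta$. Since $C$ is continuous and $C(0)=1$, we have $y>0$. Put $\tau=\ln(1/y)\ge\tau_0$ and $\ell=\max\{\eps,L(y)\}<1$. Let $p$ consist of $y$ rounded down to a multiple of $1/K$, and of the parameters $k,r$ of Lemma~\ref{lem:score}. Then
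\[
\frac{\rho-H_p}{Q_p}\ge\frac1\tau,\qquad m_p\ge\frac{\eps y}\ell-\frac1K,\qquad v_p\ge1-\min\{\eps,L(y)\}.
\]
As $1/(K\tau)\le\eta$, the value of $p$ is at least $v_p/\rho+\beta\eps y/(\ell\tau)-\eta$. There are two cases.
\begin{itemize}
\item If $y=e^{-\tau_0}$, then $\beta\eps y/\tau=e^{1-\tau_0}\ge1$, and the value is at least $1-\eta$.
\item Otherwise $\rho=C(y)+\eta$, so $v_p/\rho\ge v_p/C(y)-\eta$. Whether $L(y)\le\eps$ or $L(y)>\eps$, we have $(1-\min\{\eps,L(y)\})/C(y)=(1-\eps)(1-y)/(1-\ell)$. The value is thus at least
\[
\frac{(1-\eps)(1-y)}{1-\ell}+\frac{\beta\eps y/\tau}{\ell}-2\eta\ \ge\ \psi(\tau)^2-2\eta\ \ge\ \Phi+\beta-2\eta,
\]
by the Cauchy--Schwarz inequality and Claim~\ref{cl:scalar}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let the profiles differ in coordinate $i$. Let $Z$ be the set of pairs $(t,\theta)$ at which $\min\{N_{\bs},K+1\}\ne\min\{N_{\bs'},K+1\}$. At such a pair, the larger of the two counts is at most $K+1$ and includes player $i$. Hence the measure of $Z$ is at most
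\[
(K+1)\big(\Sh_i(\bs)+\Sh_i(\bs')\big)\le\zeta\,W(\bs),\qquad\text{where }\zeta=2(K+1)\gamma/\delta.
\]
Take $\gamma$ so small that $\zeta\le1/2$. The functions $u_1(\cdot,\bs)$ and $u_1(\cdot,\bs')$ differ by at most $\zeta W(\bs)$ in $L^1(g)$. So $|W(\bs')-W(\bs)|\le\zeta W(\bs)$, and the normalized functions $u_1/W$ differ by at most $2\zeta$ in $L^1(g)$. Since $L(y)$ is the minimum of $\int\chi\,u_1/W\,dg$ over $\chi:X\to[0,1]$ with $\int\chi\,dg=y$, it changes by at most $2\zeta$.

By \eqref{eq:layers}, $W(H_p-r)$ and $W(Q_p-1/K)$ are integrals over $\{\theta\ge rW\}$ of functions bounded by $K$. These functions agree for the two profiles outside $Z$, and the limit $rW$ moves by at most $K\zeta W(\bs)$. So $H_p$ and $Q_p$ change by $O(K^2\zeta)$. Because $Q_p\ge1/K$ and $\max\{\eps,L(y)\}\ge\eps$, the vector $(v_p,\lambda_p,H_p)_{p\in\mP}$ changes by at most $\zeta$ times a constant depending on $K$ and $\eps$.

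This vector lies in the compact box $([0,1]\times[0,K]\times[0,K+1])^{\mP}$. The objective $J(\bx)-\eta\|\bx\|_2^2$ is jointly continuous in the vector and $\bx$, and strictly concave in $\bx$. Its maximizer is therefore a continuous function of the vector. Hence the prices are uniformly continuous on the box, which does not depend on the market. A small enough $\gamma$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\delta\in(0,\eta]$ with $\frac{\Phi^2}4(\frac1{2\delta}-K-1)\ge1$. Put $\xi=\eta\delta/|\mP|$, and take $\gamma\le\delta$ as in Lemma~\ref{lem:stable}. We show that every feasible profile satisfies
\begin{equation}\label{eq:pointwise}
\frac{\SW(\prim,\bs)}{\OPT}+\beta D(\bs)\ge\Phi+\beta-5\eta.
\end{equation}
Taking expectations and applying Claim~\ref{cl:smooth} then proves the theorem.

Let $W^+=W(\bs)+\gamma\,\OPT$ and $\rho=\OPT/W^+$. Given $\bs^*$, partition the users into sets $T_i$ such that $s_i^*$ is a best match in $\bs^*$ for those in $T_i$. Write $\bs^i=(s_i^*,\bs_{-i})$ and
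\[
\hat q_{p,i}=\frac1{W^+}\int_{T_i}\big(u(t,s_i^*)-\max\{rW^+,u_k(t,\bs)\}\big)_+\,dg(t).
\]
Smallness gives $W(\bs^i)\le W^+$, and clearly $u_k(t,\bs_{-i})\le u_k(t,\bs)$. So the score of $i$ at $\bs^i$ is at least $\hat q_{p,i}$. Counting only the traffic she receives as a prize,
\begin{equation}\label{eq:dev}
\pi_i(\bs^i)\ge\sum_p\Lambda_p(\bs^i)\,\hat q_{p,i}.
\end{equation}
If $W(\bs^i)=0$ then all $\hat q_{p,i}$ vanish, and we omit this player from the sums below.

\medskip\noindent\emph{Case 1: $W(\bs)\ge\delta\,\OPT$.} Then $\rho\le1/\delta$. Since $\sum_i\int_{T_i}u(t,s_i^*)\,dg=W(\bs^*)$ and $W^+\ge W(\bs)$,
\[
\rho-H_p(\bs)\le\E_{\bs^*}\sum_i\hat q_{p,i}\le\rho.
\]
Lemma~\ref{lem:stable} and \eqref{eq:dev} give $D(\bs)\ge\sum_p\Lambda_p(\bs)(\rho-H_p(\bs))-\eta$. In addition,
\[
\frac{\SW(\prim,\bs)}{\OPT}\ge\frac{W(\bs)}{\OPT}\sum_px_pv_p\ge\frac1\rho\sum_px_pv_p-\gamma.
\]
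By \eqref{eq:J}, the left side of \eqref{eq:pointwise} is at least $J(\bx(\bs))-2\eta$. Lemma~\ref{lem:J} completes this case.

\medskip\noindent\emph{Case 2: $W(\bs)<\delta\,\OPT$.} Then $\rho\ge1/(2\delta)$. Lemma~\ref{lem:J} at $\bs^i$, together with $\eta\le\beta/3$, gives $2\sqrt{\beta\sum_p\Lambda_p(\bs^i)}\ge\Phi$. Each $\hat q_{p,i}$ is at least its value $\hat q_i$ for $k=1$ and $r=K$, and $\E_{\bs^*}\sum_i\hat q_i\ge\rho-K-1$. By \eqref{eq:dev},
\[
\beta D(\bs)\ge\frac{\Phi^2}4(\rho-K-1)\ge1\ge\Phi+\beta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\mu$ from \eqref{eq:frontier} and a small $\delta\in(0,1/2)$. There are $n_0\ge1/\gamma$ \emph{anchor} players and $n_1\ge\max\{n_0/\delta^2,1/(\mu\gamma)\}$ \emph{regular} players, the latter numbered $1,\dots,n_1$. Let $h\ge\delta^{-3}$ be an integer. The space has the following points.
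\begin{itemize}
\item A mainstream user $t_0$ of mass $1-\delta$, and a content $B$ with $u(t_0,B)=\frac{\mu\delta}{2(1-\delta)}$.
\item Niche users $(j,a)\in[h]\times\mathbb Z_{n_1}$, who share mass $\delta$ equally.
\item Niche contents $c\in\mathbb Z_{n_1}^h$. Content $c$ \emph{covers} the users $(j,c_j)$, giving them satisfaction $1/2$.
\end{itemize}
All other pairs of distinct points are at distance $1$. Every nonzero distance lies in $[1/2,1]$, so this is a metric space.

We measure welfare in units of $\delta/2$. The anchors will have the set $\{B\}$, and the regular players will have only $B$ and niche contents. Then $W(\bs)=\mu+\cov(\bs)$, where $\cov(\bs)$ is the fraction of niche users covered. Every Shapley value is at most $\max\{\mu/n_0,1/n_1\}$ and $\OPT\ge\mu$, so such constraints are $\gamma$-small.

Let $T(\bs)$ be the total traffic of the players at niche contents. All but $\delta$ of it comes from $t_0$, and each unit of that traffic loses at least $\mu$. Therefore
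\begin{equation}\label{eq:loss}
\mu\,(T(\bs)-\delta)\le W(\bs)-\SW(\mM,\bs)\le\eps W(\bs).
\end{equation}
Write $w(\nu)=1+\mu-e^{-\nu}$, so that $w(\mu)-\mu^2=(1+\mu)\Phi(\eps)$.

\begin{claim}\label{cl:spread}
Let $\mathcal A_1,\dots,\mathcal A_{n_1}$ each contain at least a fraction $\kappa$ of the niche contents. Then there are $c_i^*\in\mathcal A_i$ that together cover at least a fraction $1-1/\sqrt{\kappa h}$ of the niche users.
\end{claim}

\begin{proof}
Let $c$ be uniform, and let $d_i(c)$ be its Hamming distance from $\mathcal A_i$. Changing one of the $h$ independent coordinates changes $d_i$ by at most $1$, so $\operatorname{Var}d_i\le h$ by the Efron--Stein inequality. Since $d_i=0$ with probability at least $\kappa$, we get $\kappa(\E d_i)^2\le h$.

The shifts $c+(i,\dots,i)$, for $i\in[n_1]$, are each uniform and together cover all niche users. For some $c$, their distances from the respective sets $\mathcal A_i$ sum to at most $n_1\sqrt{h/\kappa}$. Replace each shift by a nearest element of $\mathcal A_i$. This uncovers at most $n_1\sqrt{h/\kappa}$ of the $n_1h$ niche users.
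\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a neutral mediator with relative intervention cost at most $\eps$.

\medskip\noindent\emph{Step 1: The distribution of play.} Suppose each regular player independently picks a uniform niche content with probability $\nu$, and $B$ otherwise. Let $a_\nu(c)$ and $b_\nu$ be a regular player's expected payoffs from $c$ and from $B$ when the others play this way. By neutrality they do not depend on the player. Let $a_\nu$ be the average of $a_\nu(c)$. Both $a_\nu$ and $b_\nu$ are continuous in $\nu$.

Fix $\nu$ to be the least number in $[0,1-\delta]$ with $a_\nu\le(1-\delta)b_\nu$, or $1-\delta$ if there is none. Then
\begin{equation}\label{eq:cross}
\nu>0\ \Rightarrow\ a_\nu\ge(1-\delta)b_\nu,\qquad\qquad \nu<1-\delta\ \Rightarrow\ a_\nu\le(1-\delta)b_\nu.
\end{equation}

\noindent\emph{Step 2: The constraints.} Let $\theta$ be the least number with $\Pr_c[a_\nu(c)\le\theta]\ge\delta$. Then $\Pr_c[a_\nu(c)<\theta]<\delta$, so $a_\nu\ge(1-\delta)\theta$. By \eqref{eq:cross}, either $b_\nu\ge\theta$ or $\nu=1-\delta$. In both cases, a content drawn as in Step~1 has expected payoff at least $\theta$ with probability at least $1-2\delta$.

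Claim~\ref{cl:spread} provides contents $c_i^*$ with $a_\nu(c_i^*)\le\theta$ that cover a fraction $1-\delta$ of the niche users. For each regular player, independently draw $s_i$ as in Step~1. Set $S_i=\{s_i,c_i^*\}$ if the expected payoff of $s_i$ is at least $\theta$, and $S_i=\{s_i\}$ otherwise. The set $S_i$ determines $s_i$, and playing $s_i$ is a pure Bayes--Nash equilibrium. Each $c_i^*$ is available with probability at least $1-2\delta$, so
\[
\OPT\ge\mu+1-3\delta.
\]

\noindent\emph{Step 3: The traffic of niche contents.} By neutrality, all players at $B$ in a given profile get equal traffic. The anchors' expected total is thus at most
\[
n_0\,\E\frac1{1+\mathrm{Bin}(n_1,1-\nu)}\le\frac{n_0}{n_1\delta}\le\delta.
\]
Writing $T=\E T(\bs)=n_1\nu a_\nu$, we get $n_1(1-\nu)b_\nu\ge1-T-\delta$. By \eqref{eq:cross},
\[
(1-\nu)T\ge(1-\delta)\nu(1-T-\delta),
\]
which is also true for $\nu=0$. Rearranging gives $T\ge(1-\delta)^2\nu\ge\nu-2\delta$.

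\medskip\noindent\emph{Step 4: The welfare.} We have $\E\cov(\bs)=1-(1-\nu/n_1)^{n_1}\le1-e^{-\nu}+\delta$. Taking expectations in \eqref{eq:loss},
\[
\mu\nu-\eps w(\nu)\le4\delta,\qquad\qquad \E\,\SW\le w(\nu)-\mu\nu+4\delta.
\]
The function $w(\nu)-\mu\nu$ is concave and $1$-Lipschitz on $[0,\infty)$, with its maximum at $\ln(1/\mu)\ge\mu$. If $\eps\ge\Omega^2$, then $\mu=\Omega$ and the maximum is at $\mu$.

If $\eps<\Omega^2$, the convex function $\mu\nu-\eps w(\nu)$ equals $-\eps\mu$ at $0$ and vanishes at $\mu$. It is therefore at least $\eps(\nu-\mu)$ for $\nu\ge\mu$, and so $\nu\le\mu+4\delta/\eps$.

In both cases $\E\,\SW\le(1+\mu)\Phi(\eps)+8\delta/\eps$. Together with Step~2, this proves the theorem for small enough $\delta$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:pne}]
For $\eps\le1/5$, equation \eqref{eq:frontier} gives $\mu<0.4$. Hence $\eps/\mu<0.6$ and $e^{-\mu}>2/3>\mu/(1-\mu)$. We use the market of Appendix~\ref{app:lower}, with $n=n_0+n_1$, $\delta$ small, and $h$ large in terms of $n$ and $\delta$. Put
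\[
N_0=\lceil(\mu+\sqrt\delta)n_1\rceil,\qquad \bar T=\mu+\tfrac23\sqrt\delta,\qquad b_N=\frac{1-\bar T}{n-N},\qquad \kappa_N=(8n)^{N-N_0-1}.
\]
Draw independent uniform niche contents $c_1,\dots,c_{N_0}$. In the profile $\bs^N$, players $1,\dots,N$ use $c_1,\dots,c_N$ and all others use $B$. By neutrality, the payoffs of the $N$ niche players are identically distributed.

\medskip\noindent\emph{Step 1: Bounds on traffic.} Let $\mathcal E$ be the event that $W(\bs^N)\le w(N/n_1)+2\delta$ for all $N\le N_0$. Coverage is an average over $h$ independent coordinates, so $\Pr[\mathcal E]\ge1-\kappa_1/8$ for large $h$. On $\mathcal E$, inequality \eqref{eq:loss} and $\eps w(\mu)=\mu^2$ give
\[
T(\bs^N)\le\mu+0.6\sqrt\delta+O(\delta)\le\bar T\qquad(N\le N_0).
\]
So on $\mathcal E$ every player at $B$ gets at least $b_N$ in $\bs^N$.

\medskip\noindent\emph{Step 2: The choice of $N$.} Let $\alpha_N=\Pr[\pi_N(\bs^N)\le b_{N-1}]$. For small $\delta$ we have $N_0-1\ge\bar Tn$, so $\bar T/N_0\le1/n\le b_{N_0-1}$. On $\mathcal E$, some niche player therefore gets at most $b_{N_0-1}$ in $\bs^{N_0}$. This gives $\alpha_{N_0}\ge\Pr[\mathcal E]/n\ge\kappa_{N_0}$. Let $N\in\{0,\dots,N_0-1\}$ be least such that $\alpha_{N+1}\ge\kappa_{N+1}$, and write $\kappa=\kappa_{N+1}$.

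\medskip\noindent\emph{Step 3: The choice of the profile.} Consider the following properties of $\bs=\bs^N$.
\begin{itemize}
\item At least a fraction $\kappa/2$ of the niche contents would give player $N+1$ at most $b_N$ if she deviated to them. This has probability at least $\kappa/2$, since the mean of the fraction is $\alpha_{N+1}\ge\kappa$.
\item Every player $i\le N$ gets more than $b_{N-1}$. For $N\ge1$ this fails with probability at most $N\alpha_N\le\kappa/8$.
\item For every $i\le N$, at least a fraction $\kappa/(8n)$ of the niche contents $c$ satisfy $\pi_i(c,\bs_{-i})\le\pi_i(\bs)$. Given $\bs_{-i}$, the content $c_i$ is uniform, so this fails for player $i$ with probability at most $\kappa/(8n)$. It fails for some player with probability at most $\kappa/8$.
\end{itemize}
Since $\mathcal E$ fails with probability at most $\kappa/8$, some outcome in $\mathcal E$ has all three properties. Fix it. By neutrality, the first property holds for every regular player at $B$. Thus for every regular player, at least a fraction $\kappa_1/(8n)$ of the niche contents are not beneficial deviations.

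For large $h$, Claim~\ref{cl:spread} selects such contents $c_i^*$ covering a fraction $1-\delta$ of the niche users. Give the regular players the sets $S_i=\{s_i,c_i^*\}$. Then $\bs$ is a PNE and $\OPT\ge\mu+1-\delta$.

\medskip\noindent\emph{Step 4: The welfare.} Let $\nu=N/n_1\le\mu+\sqrt\delta$. The second property gives $T(\bs)\ge\nu(1-\mu)/(1-\nu)-O(\sqrt\delta)$. By \eqref{eq:loss},
\[
\SW(\mM,\bs)\le w(\nu)-\frac{\mu\nu(1-\mu)}{1-\nu}+O(\sqrt\delta).
\]
On $[0,\mu]$, the main term has derivative $e^{-\nu}-\mu(1-\mu)/(1-\nu)^2\ge e^{-\mu}-\mu/(1-\mu)>0$. Hence $\SW(\mM,\bs)\le w(\mu)-\mu^2+O(\sqrt\delta)=(1+\mu)\Phi(\eps)+O(\sqrt\delta)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonneutral}]
Let $0<\zeta\le1/8$, $0<\phi\le\zeta^3$ and $b=\phi\zeta/2$. There are $m$ groups of users, each of mass $1/m$. Contents $B_i$ and $C_i$ give all of group $i$ satisfactions $b$ and $(1-\zeta)b$, respectively. Content $A_i$ gives satisfaction $1/2$ to a fraction $\zeta$ of group $i$. All other distances are $1$, which again defines a metric. There are $2m$ players, and player $m+i$ has the set $\{C_i\}$.

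Suppose each player $i\le m$ independently plays $A_i$ with probability $\alpha_i$, and $B_i$ otherwise. We take $\alpha$ in the polytope $\Gamma=\{\alpha\in[0,\phi/\zeta]^m:\sum_i\alpha_i=\phi m\}$, so that $\E W\le b+\phi\zeta/2=2b$. Let $a_i(\alpha)$ and $b_i(\alpha)$ be her expected payoffs from $A_i$ and $B_i$. They are continuous in $\alpha$. By Kakutani's fixed point theorem, some $\alpha\in\Gamma$ maximizes the linear function $\alpha'\mapsto\sum_i\alpha_i'(a_i(\alpha)-b_i(\alpha))$ over $\Gamma$. Fix this $\alpha$, and let $\ell=\E[W-\SW]$. Assume for now that
\begin{equation}\label{eq:ell}
\ell\le(1-4\zeta)\phi b.
\end{equation}

A user sent to $A_i$ who gets nothing from it loses at least $(1-\zeta)b$. Hence
\[
\sum_i\alpha_ia_i\le\phi\zeta+\frac{\ell}{(1-\zeta)b}\le(1-2\zeta)\phi.
\]
When player $i$ plays $B_i$, a member of group $i$ who is sent elsewhere loses at least $\zeta b$. Since $\alpha_i\le\zeta$, this gives $(1-\zeta)\sum_i(1/m-b_i)_+\le\ell/(\zeta b)$. Hence
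\[
\sum_i\alpha_ib_i\ge\phi-\frac\phi\zeta\cdot\frac{\ell}{(1-\zeta)\zeta b}\ge\phi-\frac{\phi^2}{\zeta^2}\ge(1-\zeta)\phi.
\]
So some player $j$ has $\alpha_j>0$ and $a_j<b_j$. By the maximality of $\alpha$, every player with $a_i>b_i$ has $\alpha_i=\phi/\zeta$. There are at most $\zeta m$ such players.

Now let $S_i=\{A_i\}$ with probability $\alpha_i$. Otherwise let $S_i=\{B_i\}$ if $a_i>b_i$, and $S_i=\{A_i,B_i\}$ if $a_i\le b_i$. Playing $B_i$ whenever it is available is a pure Bayes--Nash equilibrium, with
\[
\E\,\SW\le\phi\zeta,\qquad \OPT\ge(1-\zeta)\zeta/2.
\]
No content yields more than $1/m$ on its own, so the constraints are $\gamma$-small for large $m$.

For the first part, take $\zeta=2\eps^{1/3}$ and $\phi=2\eps/(1-4\zeta)$. Then $\ell\le2\eps b$ gives \eqref{eq:ell}, and the welfare ratio is at most $2\phi/(1-\zeta)=(4+O(\eps^{1/3}))\eps$.

For the second part, take $\zeta=1/8$ and $\phi=\sqrt{32\eps}$. Then $\ell\le\eps$ is exactly \eqref{eq:ell}, and we get $\E\,\SW\le\sqrt{\eps/2}$ and $\OPT\ge7/128>1/20$.
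\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
The probability assigned to player $i$ is at most $\Delta_i/W(\bs)$, and $\sum_i\Delta_i\le W(\bs)$. So the mediator is well defined, and it is clearly neutral. Sending all users to $i$ yields welfare at least $\Delta_i$, and so loses at most $W(\bs_{-i})$. The total loss is therefore at most $\sum_i\eps\Delta_i\le\eps W(\bs)$.

Let $x\in S_i$, let $U$ be a set of users, and suppose $o=\int_Uu(t,x)\,dg>0$. Write $W_U(\bs)=\int_Uu_1(t,\bs)\,dg$. After a deviation to $x$, the marginal contribution of player $i$ is at least $(o-W_U(\bs))_+$. With the convention $0/0=0$, it follows that
\begin{equation}\label{eq:large}
\pi_i(x,\bs_{-i})\ge\frac{\eps o}{W(\bs)+\eps o}-\eps\,\frac{W_U(\bs)}{W(\bs)}.
\end{equation}

Let $j$ own a feasible content with the largest value $o_j=\int u(t,x)\,dg$. Apply \eqref{eq:large} to her with this content and $U=X$. Apply it to each other player with her content in an optimum without $j$, taking for $U$ the users she serves there. The resulting numbers satisfy $o_i\le o_j$ and $\sum_{i\ne j}o_i=Y$, where $Y=\OPT_{-j}$. We may assume $Y>0$ and omit players with $o_i=0$. Let $\bar W=\E W(\bs)$ and $\bar o=\min\{o_j,Y\}$. The equilibrium conditions and Jensen's inequality give
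\[
1+2\eps\ge\sum_i\frac{\eps o_i}{\bar W+\eps o_i}\ge\frac{\eps(\bar o+Y)}{\bar W+\eps\bar o}.
\]
If $\bar W<\eps Y$, the last expression decreases in $\bar o$, so it is at least $2\eps Y/(\bar W+\eps Y)$. In every case, then, $\bar W\ge\eps Y\frac{1-2\eps}{1+2\eps}$. Finally, $\E\,\SW\ge(1-\eps)\bar W\ge(\eps-5\eps^2)Y$.
\end{proof}

\end{document}
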